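# A note on the sharp constant in the sample complexity of multistage convex stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst-case number of scenarios that the Sample Average Approximation method needs for $T$-stage convex stochastic programs as the accuracy $\epsilon$ tends to zero. Reaiche proved a *lower bound* of order $(\sigma^2n(T-1)/\epsilon^{2-1/k})^{T-1}$ for every $k$. We remove the loss in the exponent, replace $T-1$ by $(T-1)^2$ in the base for $n\ge3$, and use only *linear* problems. We also prove an *upper bound* free of the logarithmic factor and of the Lipschitz constants. The leading constants of the two bounds agree in high dimension and at high confidence. When $n$ counts the variables on which the value functions depend, the bounds determine the number of scenarios up to a relative error that is exponentially small in $T$.

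**Keywords** Stochastic programming · Sample average method · Complexity · Gaussian inequalities

## 1 Introduction

We are concerned with the $T$-stage stochastic program

$$\min_{x_1\in X_1}\Big\{f(x_1):=F_1(x_1)+\mathbb E\Big[\inf_{x_2\in X_2(x_1,\xi_2)}F_2(x_2,\xi_2)+\dots+\mathbb E\Big[\inf_{x_T\in X_T(x_{T-1},\xi_T)}F_T(x_T,\xi_T)\Big]\Big]\Big\},\tag{1}$$

with decisions $x_t\in\mathbb R^{n_t}$, continuous costs $F_t$, a nonempty closed set $X_1$, measurable multifunctions $X_t$ and independent random vectors $\xi_2,\dots,\xi_T$. Throughout, $m:=T-1\ge1$.

The Sample Average Approximation (SAA) method replaces the law of each $\xi_t$ by the empirical law of $N_t$ observations. The resulting tree has $\prod_tN_t$ scenarios. One asks how large this product must be for every $\delta$-optimal first-stage solution of the SAA problem to be $\epsilon$-optimal for (1), with probability at least $1-\alpha$.

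Upper bounds were obtained by Shapiro [13] and extended by Reaiche [9], who later gave a lower bound for convex problems [10]. In each stage, these estimates differ by a small power of $\epsilon$, a logarithm, a factor $T-1$, a term in $\alpha$ and a numerical constant. Even the constant matters, since it is raised to the power $T-1$.

We show that, for convex problems and small $\epsilon$, the answer is governed by

$$\Big(\frac{\sigma\kappa}{\epsilon-\delta}\Big)^{2(T-1)},\qquad \kappa=\text{the }(1-\alpha)\text{-quantile of }\sum_{t=1}^{T-1}\big(\|Z_t\|+Z_{t,1}\big).$$

Here $\sigma$ is the sub-Gaussian parameter of the value functions, the $Z_t$ are independent standard Gaussian vectors in $\mathbb R^n$, and $Z_{t,1}$ is the first coordinate of $Z_t$.

Section 2 recalls the definitions and the earlier bounds. Section 3 derives our two estimates, which are collected in Proposition 1. Section 4 evaluates their constants and relates them to other work. Section 5 lists what remains open, and the appendix contains four lemmas.

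## 2 Definition of the sample complexity and its known bounds

We use the framework of [9, 10]. The observations $\xi_t^j$, $1\le j\le N_t$, $2\le t\le T$, are independent, and all nodes of stage $t-1$ have the same successors $\xi_t^1,\dots,\xi_t^{N_t}$. Let $v^*$ be the optimal value of (1) and let $\hat f$ be the SAA objective. The method *fails* if $\hat f$ has no $\delta$-optimal point, or has one with $f(x_1)>v^*+\epsilon$.

**Definition 1** Let $0\le\delta<\epsilon$ and $\alpha\in(0,1)$. A vector $(M_2,\dots,M_T)$ is *viable* for an instance $p$ if the probability of failure is at most $\alpha$ whenever $N_t\ge M_t$ for all $t$. The infimum of $\prod_tM_t$ over viable vectors is $N(\epsilon,\delta,\alpha;p)$. For a class $\mathcal A$, we set $N(\epsilon,\delta,\alpha;\mathcal A):=\sup_{p\in\mathcal A}N(\epsilon,\delta,\alpha;p)$.

The value functions are given by $\mathcal Q_{T+1}:=0$ and

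$$Q_t(x,\xi):=\inf_{x'\in X_t(x,\xi)}\{F_t(x',\xi)+\mathcal Q_{t+1}(x')\},\qquad \mathcal Q_t(x):=\mathbb E\,Q_t(x,\xi_t).$$

Fix $\sigma,M,\beta>0$, $\gamma>1$ and $n\in\mathbb N$. Besides stagewise independence and finiteness of $f$, the conditions of [10] are the following, for $t=1,\dots,m$.

**(Mt.1)** There are compact sets $\mathcal X_t$, of diameter $D_t$, with $X_1\subseteq\mathcal X_1$ and $X_t(x,\xi_t)\subseteq\mathcal X_t$ for $x\in\mathcal X_{t-1}$.

**(Mt.2)** $\mathbb E\exp\{\theta(Q_{t+1}(x,\xi_{t+1})-\mathcal Q_{t+1}(x))\}\le e^{\sigma^2\theta^2/2}$ for $x\in\mathcal X_t$ and $\theta\in\mathbb R$.

**(Mt.3)** Almost surely, $|Q_{t+1}(x,\xi_{t+1})-Q_{t+1}(x',\xi_{t+1})|\le\chi_t(\xi_{t+1})\|x-x'\|$ on $\mathcal X_t$, where $\mathbb Ee^{\theta\chi_t}$ is finite for $\theta$ near zero.

**(Mt.4)** Almost surely, $X_{t+1}(\cdot,\xi_{t+1})$ is continuous on $\mathcal X_t$.

**(UB)** With $L_t:=\mathbb E\chi_t$, we have $n_t\le n$, $D_tL_t\le M$ and $\sup_\theta\{\theta\gamma L_t-\log\mathbb Ee^{\theta\chi_t}\}\ge\beta$.

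We call a problem *convex* if $X_1$, the sets $\mathcal X_t$ and the costs $F_t(\cdot,\xi)$ are convex, and each $X_t(\cdot,\xi)$ has a closed convex graph. Its value functions are then convex.

**Definition 2** The class $\mathcal C$ consists of the convex problems that satisfy the conditions above. The class $\mathcal D$ is obtained by dropping the condition $n_t\le n$ and requiring instead that (Mt.3) hold with $\|\Pi_t(x-x')\|$ in place of $\|x-x'\|$, for some linear map $\Pi_t:\mathbb R^{n_t}\to\mathbb R^n$ of norm at most one.

Thus $\mathcal C$ is the class studied in [10], and $\mathcal C\subseteq\mathcal D$. In $\mathcal D$, variables that do not affect the value functions are not counted.

For small $\epsilon$, the upper bound of [9, 13] reads

$$N(\epsilon,0,\alpha;\mathcal C)^{1/m}\le O(1)\,\frac{\sigma^2m^2}{\epsilon^2}\Big[n\log\frac{\gamma Mm}{\epsilon}+\log\frac{4m}\alpha\Big].\tag{2}$$

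For suitable $M,\gamma,\beta$, every $k\in\mathbb N$, $\epsilon<k^{-2k}$ and $\alpha<0.317$, it is shown in [10] that

$$N(\epsilon,0,\alpha;\mathcal C)^{1/m}\ge\frac{\sigma^2nm}{4\epsilon^{2-1/k}}.\tag{3}$$

The main conclusion of [10] is that the complexity grows faster than $\epsilon^{-2m+z}$ for every $z>0$.

## 3 The main result

Let $\alpha\in(0,1/2)$. For a class $\mathcal A$, put

$$\underline K(\mathcal A):=\liminf_{\epsilon\to0+}\ \inf_{0\le\delta<\epsilon}\ (\epsilon-\delta)\,N(\epsilon,\delta,\alpha;\mathcal A)^{1/(2m)},$$

and define $\overline K(\mathcal A)$ in the same way with $\limsup$ and $\sup$. Estimates (2) and (3) do not show that these numbers are finite or positive.

For $d\ge1$, let $w_d(z):=\|z\|+z_1$ on $\mathbb R^d$. For $d\le0$, let $w_d(z):=2z$ on $\mathbb R$. Put $W^d_t:=w_d(Z_t)$, where the $Z_t$ are independent and standard Gaussian, and $\Sigma_d:=\sum_{t=1}^mW_t^d$. For $d\ge1$, the mean $c_d:=\mathbb EW_t^d=\mathbb E\|Z_t\|$ satisfies $d/\sqrt{d+1}\le c_d\le\sqrt d$ [10, Lemma 1].

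With $\mathrm{V@R}_\alpha(Y):=\inf\{y:\mathbb P[Y>y]\le\alpha\}$, define

$$\kappa_d:=\inf\Big\{\mathrm{V@R}_\alpha\Big(\sum_{t=1}^ma_tW_t^d\Big):a_t>0,\ \prod_{t=1}^ma_t=1\Big\}.$$

By Lemma 1, $\kappa_d=\mathrm{V@R}_\alpha(\Sigma_d)$ for $d\ge3$. Finally, let $\bar\kappa_n:=\inf\{r\ge mc_n+1:R(r)\le\alpha\}$, where

$$R(r):=\mathbb P[\Sigma_n>r]+3m\,e^{-(r-mc_n-1)^2/8}.\tag{4}$$

### 3.1 The lower bound

The idea is to let one first-stage variable control the size of all later feasible sets. The optimistic biases of the stages then add up and act on that variable.

Let $s:=\min\{\sigma,M/(3\sqrt n)\}$, $\eta\in(0,1)$ and $\epsilon':=\epsilon+\eta(\epsilon-\delta)$. For $1\le d\le n$, take a polytope $P$ with $(1-\eta)\mathbb B_d\subseteq P\subseteq\mathbb B_d$, where $\mathbb B_d$ is the Euclidean unit ball. Put $y^0:=(1-\eta,0,\dots,0)$ and $P_\lambda:=(1-\lambda)y^0+\lambda P$. Consider decisions $x_t=(\lambda_t,y_t,b_t)\in\mathbb R\times\mathbb R^d\times\mathbb R$ and the following data:

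- $\xi_t$ is uniform on $\{-1,1\}^d$;
- $F_1:=\epsilon'\lambda_1$ and $X_1:=\{0\le\lambda_1\le1,\ y_1\in P_{\lambda_1},\ b_1=0\}$;
- $F_t:=s\sqrt d\,b_t$ and $X_t:=\{\lambda_t=\lambda_{t-1}\ge0,\ y_t\in P_{\lambda_t},\ b_t=\langle\xi_t,y_{t-1}\rangle/\sqrt d\}$ for $t\ge2$.

This problem is linear. Indeed, if $P=\{y:Ay\le a\}$ and $\lambda\ge0$, then $y\in P_\lambda$ means $A(y-(1-\lambda)y^0)\le\lambda a$.

Take $\mathcal X_t:=[0,1]\times\mathbb B_d\times[-1,1]$, whose diameter is 3. Conditions (Mt.1) and (Mt.4) are clear. Backward induction gives

$$Q_{t+1}(x_t,\xi)=s\langle\xi,y_t\rangle,\qquad\mathcal Q_{t+1}=0.$$

Hence (Mt.2) holds, because $\cosh u\le e^{u^2/2}$, and (Mt.3) holds with the constant $\chi_t=s\sqrt d$. So $D_tL_t\le M$, and the supremum in (UB) is $+\infty$. The instance belongs to $\mathcal D$ for $d=n$, and to $\mathcal C$ for $d=n-2$.

The true objective is $f(x_1)=\epsilon'\lambda_1$, and $v^*=0$. Let $\bar\xi_t$ be the sample mean of stage $t$, and let

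$$h(z):=\max_{y\in P}\langle z,y^0-y\rangle\ge(1-\eta)w_d(z).$$

Since $\min_{y\in P_\lambda}\langle z,y\rangle=\langle z,y^0\rangle-\lambda h(z)$, backward induction in the SAA problem yields

$$\min_{y_1\in P_\lambda}\hat f(\lambda,y_1,0)=s\sum_{t=2}^T\langle\bar\xi_t,y^0\rangle+\lambda\Big(\epsilon'-s\sum_{t=2}^Th(\bar\xi_t)\Big).$$

If the coefficient of $\lambda$ is at most $\delta$, then some point with $\lambda_1=1$ is $\delta$-optimal, although its true cost is $\epsilon'>\epsilon$. With $\tau:=(\epsilon-\delta)/s$, the method therefore fails whenever

$$\sum_{t=2}^Tw_d(\bar\xi_t/\tau)\ge\frac{1+\eta}{1-\eta}.\tag{5}$$

For $d\le0$ we use a scalar instance. Let $x_t=\lambda_t$, $X_1=\mathcal X_t=[0,1]$ and $F_1=\epsilon'\lambda_1$. For $t\ge2$, let $X_t=\{\lambda_{t-1}\}$ and $F_t=s\xi_t(1-2\lambda_t)$, with $\xi_t$ uniform on $\{-1,1\}$. Then $Q_{t+1}(\lambda,\xi)=s\xi(1-2\lambda)$ and $\chi_t=2s$, so the instance lies in $\mathcal C$. The slope of $\hat f$ is $\epsilon'-2s\sum_t\bar\xi_t$, and (5) again implies failure.

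It remains to handle every possible allocation of the samples among the stages. Take $0\le\delta_k<\epsilon_k\to0$, $\eta_k\to0$ and viable vectors $(M_2^k,\dots,M_T^k)$ for the corresponding instances. Suppose that

$$\tau_k\Big(\prod_tM_t^k\Big)^{1/(2m)}\to K<\infty.$$

Along a subsequence, $1/\big(\tau_k\sqrt{M_{t+1}^k}\big)\to a_t\in[0,\infty]$. Given finite numbers $a_t'\in[0,a_t]$, put

$$N_{t+1}^k:=\max\big\{M_{t+1}^k,\ \lceil(\tau_k(a_t'+1/k))^{-2}\rceil\big\}.$$

With these sample sizes, the central limit theorem shows that the vectors $\bar\xi_{t+1}/\tau_k$ converge jointly in law to $a_t'Z_t$. Viability and (5) give

$$\mathbb P\Big[\sum_{t=1}^ma_t'W_t^d>1\Big]\le\alpha.\tag{6}$$

No $a_t$ is infinite. Otherwise, letting that $a_t'$ tend to infinity and setting the others to zero would give $1/2\le\mathbb P[W_t^d>0]\le\alpha$. Hence $K>0$ and $\prod_t(Ka_t)=1$. Taking $a'=a$ in (6), we obtain $K\ge\kappa_d$. Consequently,

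$$\underline K(\mathcal C)\ge s\kappa_{n-2},\qquad\underline K(\mathcal D)\ge s\kappa_n.\tag{7}$$

### 3.2 The upper bound

We now show that no convex problem is appreciably harder. The SAA decisions stay near sets on which $\mathcal Q_{t+1}$ is affine. On such a set almost every $Q_{t+1}(\cdot,\xi)$ is affine too, so the sampling error has at most $n$ relevant degrees of freedom. The argument must be uniform over the class, because the worst instance may change with $\epsilon$.

Fix $r>\bar\kappa_n$. We claim that, for all small $\epsilon$, the failure probability is at most $\alpha$ for every instance of $\mathcal D$, every $\delta\in[0,\epsilon)$ and all sample sizes with

$$N_t\ge\big(\sigma r/(\epsilon-\delta)\big)^2,\qquad t=2,\dots,T.\tag{8}$$

This implies $\overline K(\mathcal D)\le\sigma r$. Suppose the claim is false, and take a sequence of counterexamples with $\epsilon_k\to0$. We omit the index $k$ and pass to subsequences freely. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. By (8), every $N_t$ tends to infinity.

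*Step 1: normalization.* After dividing the costs by $\sigma$ and translating and rescaling each $x_t$, we may assume that $\sigma=1$, $0\in\mathcal X_t\subseteq\mathbb B_{n_t}$ and $L_t\le M$, where $M$ now stands for $M/\sigma$. If $D_t=0$, we take $\chi_t=0$.

All moments of $\chi_t$ are bounded in $k$. To see this, assume $L_t>0$ and choose $\theta$ with $\theta\gamma L_t-\log\mathbb Ee^{\theta\chi_t}\ge\beta/2$. Jensen's inequality gives $\theta(\gamma-1)L_t\ge\beta/2$, so $\theta\ge\theta_0:=\beta/(2\gamma M)$. Therefore

$$\mathbb Ee^{\theta_0\chi_t}\le(\mathbb Ee^{\theta\chi_t})^{\theta_0/\theta}\le e^{\beta/2}.$$

For $u\in\mathbb R^n$, define

$$q_t(u,\xi):=\min_{x\in\mathcal X_t}\{Q_{t+1}(x,\xi)+\chi_t(\xi)\|u-\Pi_tx\|\}-\mathcal Q_{t+1}(0).$$

This function is convex and $\chi_t(\xi)$-Lipschitz, and $q_t(\Pi_tx,\xi)=Q_{t+1}(x,\xi)-\mathcal Q_{t+1}(0)$ for $x\in\mathcal X_t$. Let $\bar q_t:=\mathbb Eq_t(\cdot,\xi_{t+1})$, $U:=[-1,1]^n$, $V_t:=\Pi_t\mathcal X_t\subseteq U$ and

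$$\Gamma_t:=N_{t+1}^{-1/2}\sum_{j=1}^{N_{t+1}}\big(q_t(\cdot,\xi_{t+1}^j)-\bar q_t\big)\in C(U).$$

The $\Gamma_t$ are independent, and $\mathbb E\|\Gamma_t\|_\infty^2=O(1)$ by Lemma 2.

*Step 2: decomposition of the error.* Draw indices $j_t$ uniformly from $\{1,\dots,N_t\}$, independently of each other and of the sample. The path $\zeta_t:=\xi_t^{j_t}$ has the law of the true process. Write $\zeta_{[t]}:=(\zeta_2,\dots,\zeta_t)$, with $\zeta_{[1]}$ trivial, and let $\hat{\mathbb E}$ denote expectation given the sample.

The graphs are closed and the sets $\mathcal X_t$ are compact. So the true and SAA dynamic programming minima are attained in stages $1,\dots,m$, and minimizers can be selected measurably [11, Chapter 14]. Let $x_t^*=x_t^*(\zeta_{[t]})$ be an optimal policy of the true problem. Let $\hat x_1$ maximize $f$ over the $\delta$-optimal points of $\hat f$, and let $\hat x_2,\dots,\hat x_m$ be its SAA-optimal continuation along the path. Thus $\hat x_t$ is a function of the sample and of $j_2,\dots,j_t$.

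Introduce the nonnegative residuals

$$\rho_1:=f(\hat x_1)-v^*,\qquad\rho_t:=F_t(\hat x_t,\zeta_t)+\mathcal Q_{t+1}(\hat x_t)-Q_t(\hat x_{t-1},\zeta_t)\quad(2\le t\le m).$$

Failure means $\rho_1>\epsilon$. Put $\hat u_t:=\Pi_t\hat x_t$ and $u_t^*:=\Pi_tx_t^*$. Telescoping the costs, and averaging the term $Q_{t+1}(\hat x_t,\zeta_{t+1})$ over $j_{t+1}$, we find

$$\hat f(\hat x_1)=v^*+\sum_{t=1}^m\hat{\mathbb E}\rho_t+\sum_{t=1}^mN_{t+1}^{-1/2}\,\hat{\mathbb E}\,\Gamma_t(\hat u_t).$$

The SAA cost of the policy $x^*$ has the same form, with zero residuals, and it is at least $\hat f(\hat x_1)-\delta$. Hence

$$\sum_{t=1}^m\hat{\mathbb E}\rho_t\le\delta+\sum_{t=1}^mN_{t+1}^{-1/2}\,\hat{\mathbb E}\big[\Gamma_t(u_t^*)-\Gamma_t(\hat u_t)\big].\tag{9}$$

In particular, $\mathbb E\rho_t\to0$ for every $t$.

*Step 3: the decisions lie near flat pieces.* Define

$$z_t:=\tfrac12x_t^*+\tfrac12\mathbb E[\hat x_t\mid\zeta_{[t]}],\qquad J_t:=\mathbb E\big[\mathcal Q_{t+1}(x_t^*)+\mathcal Q_{t+1}(\hat x_t)-2\mathcal Q_{t+1}(z_t)\big]\ge0.$$

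We prove by induction that $J_t\to0$. Convexity of $F_1$ and the inequality $f(z_1)\ge v^*$ give $J_1\le\mathbb E\rho_1$.

For $t\ge2$, let

$$\Delta(\zeta_{[t-1]},\zeta_t):=\mathbb E[\hat x_{t-1}\mid\zeta_{[t]}]-\mathbb E[\hat x_{t-1}\mid\zeta_{[t-1]}].$$

The vector $\hat x_{t-1}$ has norm at most one and does not depend on $j_t$. Given $\zeta_{[t-1]}$, the vectors $\Delta(\zeta_{[t-1]},\xi_t^j)$ are independent and centered. Thus

$$\mathbb E\|\Delta\|^2=\mathbb E\langle\hat x_{t-1},\Delta\rangle=\mathbb E\Big\langle\hat x_{t-1},\frac1{N_t}\sum_j\Delta(\zeta_{[t-1]},\xi_t^j)\Big\rangle\le\Big(\frac{\mathbb E\|\Delta\|^2}{N_t}\Big)^{1/2},$$

that is, $\mathbb E\|\Delta\|^2\le1/N_t$.

Put $z':=z_{t-1}+\Delta/2\in\mathcal X_{t-1}$. Since the graph of $X_t(\cdot,\zeta_t)$ is closed and convex, $z_t\in X_t(z',\zeta_t)$. Hence $\mathcal Q_{t+1}(z_t)\ge Q_t(z',\zeta_t)-F_t(z_t,\zeta_t)$. Applying Jensen's inequality to $F_t(\cdot,\zeta_t)$ conditionally on $\zeta_{[t]}$, we obtain

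$$J_t\le\mathbb E\big[\rho_t+Q_t(x_{t-1}^*,\zeta_t)+Q_t(\hat x_{t-1},\zeta_t)-2Q_t(z',\zeta_t)\big].$$

The last three terms satisfy

$$\begin{aligned}\mathbb EQ_t(x_{t-1}^*,\zeta_t)&=\mathbb E\mathcal Q_t(x_{t-1}^*),\\ \mathbb EQ_t(\hat x_{t-1},\zeta_t)&\le\mathbb E\mathcal Q_t(\hat x_{t-1})+N_t^{-1/2}\,\mathbb E\|\Gamma_{t-1}\|_\infty,\\ \mathbb EQ_t(z',\zeta_t)&\ge\mathbb E\mathcal Q_t(z_{t-1})-\tfrac12(\mathbb E\chi_{t-1}^2/N_t)^{1/2}.\end{aligned}$$

So $J_t\le J_{t-1}+o(1)$, which completes the induction.

Let $\ell_t$ be the affine minorant of $\bar q_t$ that touches it at $\Pi_tz_t$ and has the slope of least norm. It is a measurable function of $\zeta_{[t]}$. By the definition of $z_t$,

$$\mathbb E\big[(\bar q_t-\ell_t)(u_t^*)+(\bar q_t-\ell_t)(\hat u_t)\big]=J_t\to0.\tag{10}$$

The pair $(u_t^*,\ell_t)$ takes values in the fixed compact set

$$\Theta:=U\times\{\ell\text{ affine}:\|\nabla\ell\|\le M,\ |\ell(0)|\le2M\}.$$

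Denote its law by $\nu_t$.

*Step 4: decoupling the stages.* For $\mu>0$, $\Gamma\in C(U)$ and $(u,\ell)\in\Theta$, put

$$\Psi_t^\mu(\Gamma,u,\ell):=\max_{v\in V_t}\big[\Gamma(u)-\Gamma(v)-\mu(\bar q_t-\ell)(v)\big]_+,\qquad g_t^\mu(\Gamma):=\int\Psi_t^\mu(\Gamma,\cdot)\,d\nu_t.$$

By (8) and (9), failure implies

$$r<\sum_{t=1}^m\hat{\mathbb E}\big[\Psi_t^\mu(\Gamma_t,u_t^*,\ell_t)+\mu(\bar q_t-\ell_t)(\hat u_t)\big].$$

For fixed $\mu$, the second term in the bracket tends to zero in $L^1$, by (10).

To treat the first term, condition on $\Gamma_t$, which is independent of the observations of stages $2,\dots,t$. Then $\hat{\mathbb E}\Psi_t^\mu$ is an average, over the index paths $(j_2,\dots,j_t)$, of variables in $[0,2\|\Gamma_t\|_\infty]$ with mean $g_t^\mu(\Gamma_t)$. Two of these variables are independent unless their paths share an index at some stage. So

$$\mathbb E\big(\hat{\mathbb E}\Psi_t^\mu-g_t^\mu(\Gamma_t)\big)^2\le4\,\mathbb E\|\Gamma_t\|_\infty^2\sum_{i=2}^tN_i^{-1}\to0.$$

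Thus failure implies

$$\sum_{t=1}^mg_t^\mu(\Gamma_t)>r-o_{\mathbb P}(1),\tag{11}$$

and the summands are now independent.

*Step 5: passage to the limit.* By Lemma 2 and compactness, there is a subsequence, not depending on $\mu$, along which the following hold for every $t$:

- $V_t$ converges in the Hausdorff metric to a compact convex set $V_t^\infty$;
- $\nu_t$ converges weakly to some $\nu_t^\infty$;
- the mean and variance of $q_t$ converge uniformly on $U$ to those of a random convex function $q_t^\infty$;
- $\Gamma_t$ converges in law to a centered Gaussian element $G_t$ with the covariance of $q_t^\infty$.

We take the $G_t$ independent and write $\bar q_t^\infty:=\mathbb Eq_t^\infty$. By (Mt.2), $\operatorname{Var}q_t^\infty(v)\le1$ on $V_t^\infty$. For $\nu_t^\infty$-almost every $(u,\ell)$, we have $u\in V_t^\infty$, $\ell\le\bar q_t^\infty$ on $U$ and, by (10), $\ell(u)=\bar q_t^\infty(u)$.

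Define $\Psi_t^{\mu,\infty}$ and $g_t^{\mu,\infty}$ from the limit objects. For fixed $\Gamma$, the functions $\Psi_t^\mu(\Gamma,\cdot)$ converge uniformly on $\Theta$ to the continuous function $\Psi_t^{\mu,\infty}(\Gamma,\cdot)$. Hence $g_t^\mu\to g_t^{\mu,\infty}$ pointwise. All these functionals are 2-Lipschitz, so $g_t^\mu(\Gamma_t)$ converges in law to $g_t^{\mu,\infty}(G_t)$. The failure probabilities exceed $\alpha$, so (11) gives

$$\alpha\le\mathbb P\Big[\sum_tg_t^{\mu,\infty}(G_t)\ge r\Big].$$

Now let $\mu\to\infty$. By compactness of $V_t^\infty$ and dominated convergence, $g_t^{\mu,\infty}(\Gamma)$ decreases to

$$g_t(\Gamma):=\int\max_{v\in S_t(\ell)}\big[\Gamma(u)-\Gamma(v)\big]\,d\nu_t^\infty(u,\ell),\qquad S_t(\ell):=\{v\in V_t^\infty:\bar q_t^\infty(v)=\ell(v)\}.$$

Therefore $\alpha\le\mathbb P[\sum_tg_t(G_t)\ge r]$.

Write $Y\preceq Y'$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for all convex nondecreasing Lipschitz functions $\varphi$. For almost every $(u,\ell)$, the set $S_t(\ell)$ is compact and convex and contains $u$. Lemma 3 and Jensen's inequality then give $g_t(G_t)\preceq W_t^n$. Each $g_t$ is convex and Lipschitz, so Lemma 4 applies. Since $R$ is strictly decreasing on $[mc_n+1,\infty)$, any $r'\in(\bar\kappa_n,r)$ satisfies

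$$\alpha\le\mathbb P\Big[\sum_tg_t(G_t)>r'\Big]\le R(r')<\alpha.$$

This contradiction proves the claim. Together with (7), it establishes our main result.

**Proposition 1** *Let $T\ge2$, $n\ge1$, $\sigma,M,\beta>0$, $\gamma>1$ and $\alpha\in(0,1/2)$. Put $s:=\min\{\sigma,M/(3\sqrt n)\}$. Then*

$$s\kappa_{n-2}\le\underline K(\mathcal C)\le\overline K(\mathcal C)\le\sigma\bar\kappa_n,\qquad s\kappa_n\le\underline K(\mathcal D)\le\overline K(\mathcal D)\le\sigma\bar\kappa_n.$$

*The lower bounds are positive, and they already hold for the linear problems in these classes. In particular, the sample complexity is of exact order $(\epsilon-\delta)^{-2(T-1)}$ as $\epsilon\to0+$.*

## 4 Further considerations

We first make the constants explicit. We assume $M\ge3\sigma\sqrt n$, so that $s=\sigma$. The instances behind (3) also need $M$ of order $\sigma\sqrt n$.

**Corollary 1** *Let $M\ge3\sigma\sqrt n$ and $\alpha\in(0,1/4)$. Let $K$ denote either $\underline K(\mathcal C)$ or $\overline K(\mathcal C)$.*

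*i. For $n\ge3$, the number $K^2$ lies between two positive absolute multiples of $\sigma^2\,[\,nm^2+m\log(1/\alpha)\,]$.*

*ii. For fixed $\alpha$, we have $K^2=\sigma^2nm^2\,(1+O(n^{-1/2}))$ as $n\to\infty$, uniformly in $T$.*

*iii. For fixed $n$ and $T$, we have $K^2=(8+o(1))\,\sigma^2m\log(1/\alpha)$ as $\alpha\to0$.*

*iv. There is $T_0$, depending only on $\alpha$, such that for $T\ge T_0$ and $n\ge3$,*

$$1-o(1)\le N(\epsilon,\delta,\alpha;\mathcal D)\Big(\frac{\epsilon-\delta}{\sigma\,\mathrm{V@R}_\alpha(\Sigma_n)}\Big)^{2(T-1)}\le1+e^{-T/40}+o(1)$$

*as $\epsilon\to0+$, uniformly in $\delta\in[0,\epsilon)$.*

*Proof* Let $\Phi$ be the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$. Proposition 1 and Lemma 1 give

$$\max\{mc_{n-2}-\sqrt m,\ 2z_\alpha\sqrt m\}\le K/\sigma\le m\sqrt n+1+\sqrt{8m\log(6/\alpha)},$$

where the first entry of the maximum is omitted if $n\le2$. Items i–iii follow from the bounds on $c_d$, from $z_\alpha>2/3$, and from $z_\alpha^2\sim2\log(1/\alpha)$ as $\alpha\to0$.

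For item iv, note that $\operatorname{Var}W_t^n=\operatorname{Var}\|Z_t\|+1\ge1$. The third absolute central moment of $W_t^n$ is bounded uniformly in $n$, because $w_n$ is 2-Lipschitz. Since $1-\Phi(1/2)>1/4$, the Berry–Esseen theorem gives $\kappa_n\ge mc_n+1+\sqrt m/2$ once $m$ exceeds an absolute constant.

For $r\ge\kappa_n$, the last term of (4) is then at most $\omega:=3me^{-m/32}$. The variable $\Sigma_n$ is a $2\sqrt m$-Lipschitz function of a standard Gaussian vector. When $\omega<\alpha$, the Gaussian isoperimetric inequality therefore yields

$$\bar\kappa_n\le\mathrm{V@R}_{\alpha-\omega}(\Sigma_n)\le\kappa_n+2\sqrt m\,(z_{\alpha-\omega}-z_\alpha).$$

As $\kappa_n\ge m$, we get $(\bar\kappa_n/\kappa_n)^{2m}\le1+O(m^{3/2}e^{-m/32})$, with a constant depending only on $\alpha$. □

Item i shows that the factor $(T-1)^{2(T-1)}$ arising from (2) is necessary for $n\ge3$, where (3) gave $(T-1)^{T-1}$. It also shows that the factor $\log(1/\epsilon)$ in (2) is unnecessary for convex problems, and that $\log(1/\alpha)$ is multiplied by $m$ rather than $m^2$. Proposition 1 supplies the lower bound for linear problems that was left open in [10].

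Several of our ingredients have static predecessors. Lower bounds for SAA that are linear in $n$ appear in [3, 4, 14]. Lecué and Mendelson [6] obtain lower bounds by perturbing a problem with many minimizers, and Section 3.1 is a multistage use of that idea. Yang and Yuan [15] relate the error of static linear problems to the faces and the Gaussian width of the feasible set. Carmon, Livni and Yehudayoff [2] split a convex loss into an affine part and a nonnegative remainder, and show that the covering term then enters only at order $1/\epsilon$. Step 3 and Lemma 3 rest on the same principle. Liu and Tong [7] give static bounds without covering terms under strong convexity or regularization.

For multistage models, Milz and Shapiro [8] derive limit laws for the SAA value functions of a fixed control problem under an equicontinuity condition. They also describe the non-Gaussian limits caused by nonunique policies. A limit law for a fixed problem does not control the supremum in Definition 1, which is why Steps 3–5 work with sequences of problems. Şen, Hu and Kuhn [12] bound the scenario complexity of SAA in a related compositional model. We know of no earlier result that identifies the leading constant of the worst-case multistage complexity.

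## 5 Discussion

At high accuracy, the worst-case size of an SAA tree for convex problems is described by a quantile of $\sum_t(\|Z_t\|+Z_{t,1})$, and linear problems are essentially the hardest ones. Once $M\ge3\sigma\sqrt n$, neither of our bounds depends on $M$, $\gamma$ or $\beta$.

All our statements let $\epsilon\to0$ first, and the compactness argument does not say how small $\epsilon$ must be. For $\mathcal D$ and $n\ge3$, we have not proved that the exponentially small gap in Corollary 1 vanishes. For $\mathcal C$, the variables $\lambda_t$ and $b_t$ use two of the $n$ dimensions. The exact constant for this class at fixed $n$ and $\alpha$ therefore remains open, as does its order in $T$ when $n\le2$.

## 6 Appendix: some technical lemmas

We use the Gaussian concentration inequality [1]: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $v\ge0$ with probability at most $e^{-v^2/(2L^2)}$.

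**Lemma 1** *Let $\alpha\in(0,1/2)$.*

*i. If $d\ge3$, then $\kappa_d=\mathrm{V@R}_\alpha(\Sigma_d)$.*

*ii. For every $d$, we have $\kappa_d\ge2z_\alpha\sqrt m$.*

*iii. If $d\ge1$ and $\alpha<1/4$, then $\kappa_d\ge mc_d-\sqrt m$.*

*iv. $\bar\kappa_n\le mc_n+1+\sqrt{8m\log(6/\alpha)}$.*

*Proof* Let $a_t>0$ with $\prod_ta_t=1$. We use the following case of a theorem of Yu [16]. If the $Y_t$ are positive and i.i.d., and $\log Y_t$ has a log-concave density, then $\sum_ta_tY_t$ is stochastically at least $\sum_tY_t$.

The density of $\log\|Z_t\|$ is proportional to $\exp(du-e^{2u}/2)$, which is log-concave. For $d\ge3$ we can write $W_t^d=2\|Z_t\|B_t$, where $B_t$ is independent of $\|Z_t\|$ and has the beta law with both parameters equal to $(d-1)/2$. The density of $\log B_t$ is proportional to $e^{(d-1)u/2}(1-e^u)^{(d-3)/2}$ on $u<0$, which is also log-concave. Convolution preserves log-concavity, and item i follows.

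For item ii, note that $\sum_ta_tW_t^d\ge2\sum_ta_tZ_{t,1}$ and $\sum_ta_t^2\ge m$.

For item iii, put $y:=mc_d-\sqrt m$. The symmetry $(Z_t)\mapsto(-Z_t)$, Yu's theorem, and Cantelli's inequality with $\operatorname{Var}\|Z_t\|\le1$ give, in turn,

$$\mathbb P\Big[\sum_ta_tW_t^d>y\Big]\ge\tfrac12\mathbb P\Big[\sum_ta_t\|Z_t\|>y\Big]\ge\tfrac12\mathbb P\Big[\sum_t\|Z_t\|>y\Big]\ge\tfrac14.$$

Finally, if $r$ is the right-hand side of item iv, concentration gives $R(r)\le\alpha/6+3m(\alpha/6)^m\le\alpha$. □

**Lemma 2** *Let $q^k$ be random convex functions on $U=[-1,1]^n$. Suppose that every moment of $|q^k(0)|$ and of the Lipschitz constant of $q^k$ is bounded in $k$. Let $N_k\to\infty$, and let $\Gamma^k$ be $N_k^{-1/2}$ times a sum of $N_k$ independent copies of $q^k-\mathbb Eq^k$. Then $\sup_k\mathbb E\|\Gamma^k\|_\infty^2<\infty$.*

*Moreover, along a subsequence, the mean and variance of $q^k$ converge uniformly to those of a random convex function $q\in C(U)$, and $\Gamma^k$ converges in law in $C(U)$ to a centered Gaussian element $G$ with the covariance of $q$.*

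*Proof* The laws of $q^k$ are tight by the Arzelà–Ascoli theorem, so a subsequence converges in law to some $q$. The convex functions form a closed set, so $q$ is almost surely convex. Uniform integrability gives convergence of the means and covariances. The means and standard deviations are equi-Lipschitz, so they converge uniformly.

With $p:=n+4$, the Marcinkiewicz–Zygmund inequality gives

$$\mathbb E|\Gamma^k(0)|^p\le C,\qquad\mathbb E|\Gamma^k(u)-\Gamma^k(v)|^p\le C\|u-v\|^p,$$

with $C$ independent of $k$. Since $p>n$, the Kolmogorov–Chentsov theorem bounds the $p$-th moment of a Hölder norm of $\Gamma^k$, uniformly in $k$. This proves the moment bound and tightness. Lyapunov's central limit theorem identifies the finite-dimensional limits. □

**Lemma 3** *Let $q$ and $G$ be as in Lemma 2. Let $S\subseteq U$ be a compact convex set on which $\mathbb Eq$ is affine and $\operatorname{Var}q\le1$. Then, for every $u\in S$,*

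$$\max_{v\in S}[G(u)-G(v)]\preceq W_1^n.$$

*Proof* For $v,v'\in S$ and $\theta\in[0,1]$, the variable

$$\theta q(v)+(1-\theta)q(v')-q(\theta v+(1-\theta)v')$$

is nonnegative and has mean zero, so it vanishes almost surely. The same combination of values of $G$ then has variance zero. Thus $v\mapsto G(v)$ is an affine map from $S$ to $L^2$, and the differences $G(u)-G(v)$ span a Gaussian subspace $E$ of dimension at most $n$.

Complete an orthonormal basis of $E$ to a standard Gaussian vector $Z\in\mathbb R^n$, adding independent coordinates if necessary. The orthogonal projection of $G(v)$ onto $E$ is $\langle a(v),Z\rangle$, with $\|a(v)\|\le1$. Hence

$$G(u)-G(v)=\langle a(u)-a(v),Z\rangle\le\|Z\|+\langle a(u),Z\rangle.$$

By continuity of $G$, this bound holds almost surely for all $v\in S$ at once. For convex $\varphi$, the function $a\mapsto\mathbb E\varphi(\|Z\|+\langle a,Z\rangle)$ is convex and rotation invariant. Its maximum over the unit ball is therefore $\mathbb E\varphi(W_1^n)$. □

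**Lemma 4** *Let $Y_1,\dots,Y_m$ be convex Lipschitz functions of independent Gaussian elements of a separable Banach space, with $Y_t\preceq W_t^n$ for every $t$. Then $\mathbb P[\sum_tY_t>r]\le R(r)$ for $r\ge mc_n+1$.*

*Proof* We need two facts about a convex Lipschitz function $Y$ of a Gaussian element. First, $y\mapsto\Phi^{-1}(\mathbb P[Y\le y])$ is concave, by Ehrhard's inequality [1, Chapter 4]. Second, $\mathbb P[Y\le\mathbb EY]\ge1/2$, by a result of Kwapień [5]. Since $\Phi$ is increasing and concave on $[0,\infty]$, the distribution function of $Y$ is concave on $[\mathbb EY,\infty)$.

Following Lindeberg's method, we replace the $Y_t$ one at a time by the $W_t^n$, taken independent of the $Y_t$. At step $t$, let

$$Y:=\sum_{i<t}W_i^n+\sum_{i>t}Y_i,\qquad\psi(w):=\mathbb P[Y+w>r].$$

The variable $Y$ is a convex Lipschitz function of a Gaussian element, and $\mathbb EY\le(m-1)c_n$. So the nondecreasing function $\psi$ is convex on $(-\infty,b+1]$, where $b:=r-(m-1)c_n-1$.

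As $0\le\psi\le1$, the slopes of $\psi$ to the left of $b$ are at most one, and $\psi(w)\le\psi(b)+w-b$ for $w\ge b$. Therefore

$$\varphi(w):=\psi(\min\{w,b\})+(w-b)_+$$

is convex, nondecreasing and Lipschitz, and $\psi(w)\le\varphi(w)\le\psi(w)+(w-b)_+$. It follows that

$$\mathbb E\psi(Y_t)\le\mathbb E\varphi(Y_t)\le\mathbb E\varphi(W_t^n)\le\mathbb E\psi(W_t^n)+\mathbb E(W_t^n-b)_+.$$

Put $v_0:=b-c_n=r-mc_n-1\ge0$. By concentration, the last term is at most $\int_{v_0}^\infty e^{-v^2/8}dv\le3e^{-v_0^2/8}$. Summing over the $m$ replacements proves the lemma. □
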